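# Dynamic Pricing with Limited Price Changes: A Short Proof of the Iterated Logarithm Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller serves $n$ customers, knows that demand follows one of finitely many curves, and may change price at most $m$ times. Simchi-Levi, Wang and Weinstein (2014) identify the optimal regret as $\Theta(\log^{(m)} n)$, the $m$-fold iterated logarithm, taking the lower bound from a companion paper. We give a short, self-contained proof of both bounds under the original assumptions. The upper bound uses the arithmetic-geometric mean inequality and one geometric series. The lower bound examines a single sales history for each price change, namely one that triggers the change as early as possible. No concentration inequality or change-of-measure lemma is invoked. Both bounds hold for every $m$ and $n$, with explicit constants that depend on neither.

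## 1 Introduction

A seller who is unsure of demand can learn it from sales, but must change price to profit from what has been learned. When price changes are rationed, a mistaken price may stay in place for a long time. It is natural to ask how much revenue this costs.

Simchi-Levi, Wang and Weinstein (2014), henceforth SWW, answer the question for a finite set of demand hypotheses. Their main result has three parts. One price change gives regret $O(\log n)$ (their Theorem 1). A budget of $m$ changes gives regret $O(\log^{(m)} n)$ (their Theorem 2, with a proof sketched for $m=2$). No policy improves on this order (their Theorem 3, quoted from Cheung and Simchi-Levi 2014).

This paper proves all three parts from first principles, using one observation in each direction.

For the upper bound, group the customers into blocks of a suitable fixed size. After $u$ blocks, the most likely hypothesis is wrong with probability at most $4^{-u}$. Its price can therefore be held for $2^u$ blocks at an expected cost of order $2^{-u}$. These costs are summable, so only the wait for the first price change matters.

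For the lower bound, let $t_j$ be the earliest time at which a policy can make its $j$-th change. Some history of length $t_j$ then commits the seller to one price until time $t_{j+1}$. That history has probability at least $2^{-at_j}$ under every hypothesis, for a constant $a$, and no price suits every hypothesis. Small regret thus forces $t_{j+1}$ to be at most exponential in $t_j$, while $t_{m+1}$ must equal $n$.

In §2 we compare these arguments with earlier ones. The model is set out in §3, the two bounds are proved in §4, and §5 concludes. The appendix contains the proof of our only lemma and matches our statements with those of SWW.

## 2 Related Literature

Harrison et al. (2012) obtain bounded regret with two demand hypotheses when price may change freely. Tehrani et al. (2012) do so with a likelihood ratio policy. Our policy uses the same kind of decision rule but consults it only $m$ times.

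The idea of balancing an exponentially small error probability against an exponentially long selling phase is due to SWW, and we retain it. They bound the error by expanding the posterior in log-likelihood ratios, splitting on deviation events, and applying the inequalities of Hoeffding and Markov. Their estimate is proved for a single fixed price.

The closest work, and the simplest complete treatment known to us, is the journal article of Cheung et al. (2017).[^1] Its policy forms a fresh sample mean in each phase, sets the phase length according to the price in use, and is analyzed through a tail inequality. The article also uses tower-like phase lengths to obtain bounded regret with $O(\log^* n)$ changes. Its lower bound analyzes events defined by the random phase lengths, and moves between hypotheses with a change-of-measure lemma. It allows more general demand distributions than the purchase-or-leave model of SWW studied here.

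Our upper bound replaces the tail estimates by the classical Bhattacharyya bound on testing error (see Kailath 1967, Hellman and Raviv 1970), which we reprove in a few lines. That bound is unaffected by adaptive pricing. One integer schedule, fixed in advance, therefore serves for all prices, and the data need not be separated by phase.

The larger simplification is in the lower bound. Perchet et al. (2016) use an inequality of the same shape as our (4) for batched bandits whose decision times are fixed in advance. For bandits, decision times that depend on the data call for substantial further arguments (Gao et al. 2019, Simchi-Levi and Xu 2019). In the present model it is enough to replace each random time by its smallest possible value. We have not seen this shortcut in earlier work on the problem.

[^1]: Our account of the internal arguments of that article is from recollection. No proof below depends on it.

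## 3 Problem Formulation and Assumptions

We use the basic model of SWW, in which inventory is unlimited and one customer arrives in each period $t=1,\dots,n$. There is a price set $\mathcal P\subseteq[0,\infty)$ and a known list of $k\ge2$ demand functions $\varphi_1,\dots,\varphi_k:\mathcal P\to[0,1]$. In period $t$ the seller posts a price $p_t$ and observes whether the customer buys ($X_t=1$) or leaves ($X_t=0$). Under hypothesis $i$, the purchase probability given the past and the posted price is $\varphi_i(p_t)$.

A policy $\pi$ selects $p_t$ from the earlier observations, possibly using independent randomization. It is an *$m$-change policy* if, almost surely, $p_{t+1}\ne p_t$ for at most $m$ values of $t$. We write $\mathbb P_i^\pi$ and $\mathbb E_i^\pi$ for probability and expectation under hypothesis $i$. For a deterministic policy, a history $x\in\{0,1\}^t$ determines the prices $p_1,\dots,p_t$ and has probability

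$$L_i(x)=\prod_{s:\,x_s=1}\varphi_i(p_s)\prod_{s:\,x_s=0}\bigl(1-\varphi_i(p_s)\bigr). \tag{1}$$

A price $p$ is *discriminative* if the numbers $\varphi_1(p),\dots,\varphi_k(p)$ are distinct.

### 3.1 Regret of a Policy

As in SWW, each revenue function $p\varphi_i(p)$ is assumed to attain its maximum $r_i^*$ at some price $p_i^*$. Let $\bar r=\max_i r_i^*$. The loss from posting $p$ for one period under hypothesis $i$ is $g_i(p)=r_i^*-p\varphi_i(p)\in[0,\bar r]$. The regret under hypothesis $i$ and the expected regret under a prior $q=(q^1,\dots,q^k)$ are

$$\Delta_{i,n}^\pi=\mathbb E_i^\pi\Bigl[\sum_{t=1}^n g_i(p_t)\Bigr],\qquad \Delta_n^\pi(q)=\sum_{i=1}^k q^i\Delta_{i,n}^\pi. \tag{2}$$

Let $\Delta^*_{n,m}(q)$ be the infimum of $\Delta_n^\pi(q)$ over all $m$-change policies.

We write $\log z=\max\{1,\log_2 z\}$, so that the $m$-fold iterate $\log^{(m)}n$ is defined for all $m,n\ge1$. For fixed $m$ this convention does not affect the order of growth (see the appendix). For $v\ge1$,

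$$\log z\le v\quad\Longleftrightarrow\quad z\le 2^v. \tag{3}$$

## 4 Basic Model: Matching Bounds on Regret

### 4.1 Effectiveness of Few Price Changes

The *leader* after period $t$ is the index $i$ that maximizes $L_i(X_1,\dots,X_t)$, with ties going to the smallest index.

**Lemma 1.** *For every finite nonempty set $S$ of discriminative prices, there is a positive integer $b$, depending only on $S$ and the demand functions, with the following property. If $u$ is a positive integer and a deterministic policy uses only prices in $S$ during the first $bu$ periods, then for every $i$,*

$$\mathbb P_i^\pi(\text{the leader after period } bu \text{ is not } i)\le 4^{-u}.$$

The short proof is in the appendix. We apply the lemma in either of two situations, which are the assumptions of Theorems 1 and 2 of SWW, respectively.

- **(A)** $m=1$ and some price $p$ is discriminative. Take $S=\{p\}$.
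- **(B)** $m\ge1$ and every $p_i^*$ is discriminative. Take $S=\{p_1^*,\dots,p_k^*\}$.

**Policy $\sigma$:** Let $u_1=\lceil\log^{(m)}n\rceil$ and $u_{j+1}=2^{u_j}$. Start with any price in $S$. For each $j$ with $bu_j<n$, hold a review after period $bu_j$ and post the optimal price of the current leader. Leave the price unchanged at all other times.

**Theorem 1.** *Suppose (A) or (B) holds. For every $n\ge1$, policy $\sigma$ changes price at most $m$ times and satisfies*

$$\Delta_{i,n}^\sigma\le 3b\bar r\,\log^{(m)}n\qquad\text{for all } i.$$

*In particular, $\Delta^*_{n,m}(q)\le 3b\bar r\log^{(m)}n$ for every prior $q$.*

*Proof.* Applying (3) $m$ times to $\log^{(m)}n\le u_1$ gives $n\le u_{m+1}$, so there are at most $m$ reviews. In both (A) and (B), every price used before a review lies in $S$, so Lemma 1 applies at each review.

The periods before the first review cost at most $\bar r\,bu_1$. The phase that begins at review $j$ lasts at most $bu_{j+1}=b2^{u_j}$ periods. It costs nothing unless the leader at that review is wrong, which has probability at most $4^{-u_j}$. Since the $u_j$ are distinct positive integers,

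$$\Delta_{i,n}^\sigma\le b\bar r\Bigl(u_1+\sum_j 2^{u_j}4^{-u_j}\Bigr)\le b\bar r\,(u_1+1)\le 3b\bar r\,\log^{(m)}n.\qquad\square$$

### 4.2 Unavoidable Cost of the Price Change Constraint

The next theorem has the assumptions of Theorem 3 of SWW. These include the standing assumption of their §4.1 that every hypothesis has positive prior probability.

**Theorem 2.** *Suppose $\mathcal P$ is a compact interval, each $\varphi_i$ is continuous with values in $(0,1)$, no price is optimal under all hypotheses, and every $q^i$ is positive. Then there is a constant $c>0$ such that for all $m,n\ge1$ and every deterministic or randomized $m$-change policy $\pi$,*

$$\Delta_n^\pi(q)\ge c\,\log^{(m)}n.$$

*Proof.* By compactness and continuity, there are $a\ge1$ and $\delta>0$ such that, for all $p\in\mathcal P$,

$$2^{-a}\le\varphi_i(p)\le1-2^{-a}\ \text{ for all } i,\qquad \sum_i q^i g_i(p)\ge\delta.$$

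We prove the bound with $c=\delta/(3a)$. A randomized $m$-change policy is a mixture of deterministic ones, and its regret is the average of theirs, so we may assume that $\pi$ is deterministic. By (1), every history $x$ of length $t$ satisfies $L_i(x)\ge2^{-at}$ for all $i$. In particular, $\pi$ makes at most $m$ changes along every history.

Let $t_0=0$. For $j\ge1$, let $t_j$ be the smallest $t<n$ such that, along some history, the $j$-th price change occurs immediately after period $t$. Set $t_j=n$ if there is no such $t$. Then $1\le t_1\le\dots\le t_{m+1}=n$.

Fix $j\le m$ with $t_j<n$. Choose a history $x$ of length $t_j$ that triggers the $j$-th change (the empty history if $j=0$), and let $p$ be the price posted next. By the definition of $t_{j+1}$, the price remains $p$ through period $t_{j+1}$ on every continuation of $x$. All losses are nonnegative, so keeping only this history and these periods in (2) gives

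$$\Delta_n^\pi(q)\ \ge\ \sum_i q^iL_i(x)\,(t_{j+1}-t_j)\,g_i(p)\ \ge\ \delta\,2^{-at_j}(t_{j+1}-t_j). \tag{4}$$

The outer inequality also holds when $t_j=n$, since its right side is then zero.

It remains to unwind (4). Put $y=a\Delta_n^\pi(q)/\delta$, so that $at_{j+1}\le at_j+y2^{at_j}$. The case $j=0$ gives $y\ge at_1\ge1$, and hence $1+3y\le4^y$. The numbers $v_j=at_j+2y$ therefore satisfy

$$v_{j+1}\le at_j+y2^{at_j}+2y\le(1+3y)\,2^{at_j}\le2^{v_j}.$$

Since $n\le v_{m+1}$, applying (3) $m$ times gives $\log^{(m)}n\le v_1\le3y$, which is the claimed bound. $\square$

Together, the theorems give $\Delta^*_{n,m}(q)=\Theta(\log^{(m)}n)$. Because neither constant depends on $m$, the budget may also grow with the horizon. Let $\log^*n$ be the least $m\ge1$ with $\log^{(m)}n=1$.

**Corollary 1.** *Assume (B) and the conditions of Theorem 2, and let $m_n\ge1$ be a sequence of budgets. Then $\Delta^*_{n,m_n}(q)$ is bounded if and only if $\log^*n-m_n$ is bounded above.*

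*Proof.* By Theorems 1 and 2, the regret is bounded exactly when $\log^{(m_n)}n$ is bounded. By (3), this holds exactly when there is a fixed $d$ with $\log^{(m_n+d)}n=1$ for all $n$, that is, with $\log^*n\le m_n+d$. $\square$

## 5 Conclusion

The two bounds have a common source. A price chosen after $t$ observations can be made wrong with exponentially small probability, and one cannot do better because no history is less than exponentially likely. Each price change therefore extends the affordable horizon by one exponential, and inverting $m$ exponentials gives $\log^{(m)}n$. This proves the main result of SWW in full, including the lower bound that they quote. Their separate extension to limited inventory and random arrivals is not treated here.

## Appendix

*Proof of Lemma 1.* Let

$$\rho=\max_{p\in S,\ i\ne\ell}\Bigl[\sqrt{\varphi_i(p)\varphi_\ell(p)}+\sqrt{(1-\varphi_i(p))(1-\varphi_\ell(p))}\Bigr].$$

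Since $\varphi_i(p)\ne\varphi_\ell(p)$, each geometric mean is strictly below the corresponding arithmetic mean, and the two arithmetic means add to one. Thus $\rho<1$. Choose a positive integer $b$ with $k\rho^b\le1/4$.

Fix $\ell\ne i$. The price that follows a history $x$ depends on $x$ alone, so by (1) the values of $\sqrt{L_iL_\ell}$ at the two one-period extensions of $x$ add to at most $\rho\sqrt{L_i(x)L_\ell(x)}$. Also, $L_i\le\sqrt{L_iL_\ell}$ on any history where $\ell$ leads. Hence, for $t\le bu$,

$$\mathbb P_i^\pi(\ell\text{ leads after period }t)\le\sum_{x\in\{0,1\}^t}\sqrt{L_i(x)L_\ell(x)}\le\rho^t. \tag{5}$$

Taking $t=bu$ and summing over $\ell\ne i$ gives at most $k\rho^{bu}\le(k\rho^b)^u\le4^{-u}$. $\square$

The two remarks below only match our statements with those of SWW. They are not used in the proofs above.

*Remark 1 (natural logarithms).* For $n\ge2$ we have $\log n=\ln n/\ln2$. By induction on $m$, $\ln^{(m)}n\le\log^{(m)}n$ whenever the left side is defined, and $\log^{(m)}n/\ln^{(m)}n\to1/\ln2$ as $n\to\infty$. With natural logarithms, the lower bound therefore holds as stated. After a change of constant, the upper bound holds for $n\ge2$ when $m=1$, and for $n\ge n_0(m)$ in general. These are the ranges in SWW.

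*Remark 2 (the two-price heuristic of SWW).* Theorem 1 of SWW also states the $O(\log n)$ bound for a particular policy, under a prior with positive entries. That policy holds a discriminative price for $T=\lfloor\lambda^{-1}\ln n\rfloor+1$ periods and then adopts the optimal price of any hypothesis $\ell$ with posterior probability $q_T^\ell\ge1/k$. Here $\lambda>0$ is a constant for which, at the initial price,

$$\mathbb E_i[1-q_t^i]\le(2k/q^i)e^{-\lambda t}\quad\text{for all } i \text{ and } t.$$

This case also follows from (5). On histories with $L_i>0$, Bayes' rule gives $q_t^\ell\le\min\{1,q^\ell L_\ell/(q^iL_i)\}\le\sqrt{L_\ell/L_i}\,/q^i$. Hence $\mathbb E_i[1-q_t^i]\le k\rho^t/q^i$, so such a $\lambda$ exists. For any such $\lambda$, a wrong choice requires $1-q_T^i\ge1/k$, which by Markov's inequality has probability at most $2k^2/(q^in)$. The expected regret is therefore at most $\bar r(T+2k^3)$.

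## References

Cheung, W. C. and Simchi-Levi, D. (2014). Lower bounds for dynamic pricing with limited experimentation. Working paper, Massachusetts Institute of Technology.

Cheung, W. C., Simchi-Levi, D., and Wang, H. (2017). Technical note: Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6):1722–1731.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems 32*.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586.

Hellman, M. E. and Raviv, J. (1970). Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16(4):368–372.

Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15(1):52–60.

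Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics*, 44(2):660–681.

Simchi-Levi, D., Wang, H., and Weinstein, A. M. (2014). Dynamic pricing and demand learning with limited price experimentation. Working paper, Massachusetts Institute of Technology, version of May 1, 2014.

Simchi-Levi, D. and Xu, Y. (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.

Tehrani, P., Zhai, Y., and Zhao, Q. (2012). Dynamic pricing under finite space demand uncertainty: A multi-armed bandit with dependent arms. arXiv:1206.5345.
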